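# A Short Proof of the AUC-consistency of Symmetric Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper gives a short proof of the theorem of Charoenphakdee, Lee, and Sugiyama (2019) that a non-increasing symmetric loss with a negative derivative at zero is consistent for maximizing the area under the receiver operating characteristic curve (AUC). First, we recover their formula for the AUC risk under corrupted labels by exchanging the two patterns of a pair. Second, the same exchange and one limit give the excess AUC risk exactly. Consistency then follows from a pointwise inequality, with a sharp linear bound and without differentiability. Finally, we settle the scope of the theorem. Our proof covers every loss and distribution in it for which the optimal surrogate risk is finite. The original wording also admits an optimal risk of $-\infty$, and we show that the statement is false in that case.

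## 1. Introduction

Training labels are often unreliable, and the rate at which they are wrong is rarely known. Losses for which $\ell(z)+\ell(-z)$ is constant, called symmetric losses, are useful in this situation because they tolerate several kinds of label noise (Ghosh et al., 2015; van Rooyen et al., 2015a).

Charoenphakdee et al. (2019) justified symmetric losses for AUC maximization in two steps. Their Theorem 1 is an identity which implies that corrupting the labels does not change the minimizers of the surrogate risk. Their Theorem 11 says that minimizing the surrogate risk maximizes the AUC, provided that $\ell$ is non-increasing and $\ell'(0)<0$. The second step carries the difficulty, and we refer to it as the main theorem. Later work continues to rely on it (Charoenphakdee et al., 2021; Kumagai et al., 2026).

The original argument starts from the characterization of Bayes-optimal rankings and proceeds by contradiction. It perturbs a suboptimal function, checks three kinds of pairs, and then imports the rest of a proof of Gao and Zhou (2015). Our proof consists of one identity, one limit, and one pointwise inequality. The zero-one loss is itself non-increasing and symmetric, so a single calculation evaluates both the surrogate and the target excess risk. The only outside results we use are the dominated and monotone convergence theorems.

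## 2. Preliminaries

In this section, we fix the notation and recall the problem setting.

### 2.1. Notation

Let $(x,y)$ be a random element of $\mathbb R^d\times\{-1,+1\}$ with $\theta=\Pr(y=1)\in(0,1)$ and $\eta(x)=\Pr(y=1\mid x)$. Let $P$ and $N$ be the distributions of $x$ given $y=1$ and $y=-1$. Their densities with respect to the marginal distribution of $x$ are $\eta/\theta$ and $(1-\eta)/(1-\theta)$.

The symbol $\mathbb E$ without a subscript averages over independent $x,x'$ drawn from the marginal distribution, and we abbreviate $\eta=\eta(x)$ and $\eta'=\eta(x')$. All functions are measurable.

For a prediction function $g\colon\mathbb R^d\to\mathbb R$, put $f(x,x')=g(x)-g(x')$. The AUC risk for a loss $\ell\colon\mathbb R\to\mathbb R$ is

$$
R^\ell(g)=\mathbb E_{P\otimes N}[\ell(f)]=\frac{\mathbb E[\eta(1-\eta')\,\ell(f)]}{\theta(1-\theta)}. \tag{1}
$$

We write $R^{\ell*}$ for its infimum over all $g$ for which it is defined. For the zero-one loss $\ell_{01}(z)=(1-\operatorname{sign}z)/2$, with $\operatorname{sign}0=0$, we write $R^{01}$ and $R^{01*}$. The AUC of $g$ is $1-R^{01}(g)$.

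**Definition 1** (Gao and Zhou, 2015). A loss $\ell$ is *AUC-consistent* if, for every distribution and every sequence $(g_n)$,

$$
R^\ell(g_n)\to R^{\ell*}\quad\Longrightarrow\quad R^{01}(g_n)\to R^{01*}. \tag{2}
$$

### 2.2. Symmetric Losses

A loss is *symmetric* if $\ell(z)+\ell(-z)$ is constant, in which case the constant is $2\ell(0)$. Such a loss is bounded as soon as it is bounded from below. This applies to every nonnegative symmetric loss, including the zero-one, sigmoid, and ramp losses. The unhinged loss $1-z$ of van Rooyen et al. (2015a) is symmetric and unbounded.

### 2.3. Learning from Corrupted Labels

Under mutual contamination (Scott et al., 2013), the samples labeled positive and negative come from

$$
\widetilde P=\pi P+(1-\pi)N,\qquad \widetilde N=\pi'P+(1-\pi')N,
$$

where $0\le\pi'<\pi\le1$. The corrupted AUC risk is $R^\ell_{\mathrm{Corr}}(g)=\mathbb E_{\widetilde P\otimes\widetilde N}[\ell(f)]$.

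## 3. The Role of Symmetry in AUC and BER Optimization

In this section, we introduce the exchange argument and recover the corrupted risk identities for the AUC and the balanced error rate (BER). The loss is arbitrary, subject to being nonnegative or integrable under the corrupted distribution. Terms with coefficient zero are omitted.

**Related work:** The zero-one case of both identities is due to Menon et al. (2015), and the BER identity for symmetric losses to van Rooyen et al. (2015b). The general forms below are Theorems 1 and 3 of Charoenphakdee et al. (2019). Our proofs in this section condense their expansions by working with measures.

### 3.1. AUC Maximization

Call a finite measure on pairs *exchangeable* if it is invariant under $(x,x')\mapsto(x',x)$. The following elementary fact is also the first step toward the main theorem (see Appendix A.1).

**Lemma 2.** *Let $S$ be exchangeable, let $\ell(f)$ be nonnegative or $S$-integrable, and put $\gamma=\ell(f)+\ell(-f)$. Then $\int\ell(f)\,dS=\frac12\int\gamma\,dS$. For a symmetric loss, this equals $\ell(0)$ times the mass of $S$, whatever $g$ is.*

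Corruption shrinks $P\otimes N$ and adds an exchangeable measure to it. This gives the next identity (see Appendix A.2).

**Theorem 3** (Charoenphakdee et al., 2019). *With $\gamma=\ell(f)+\ell(-f)$,*

$$
\begin{aligned}
R^\ell_{\mathrm{Corr}}(g)={}&(\pi-\pi')R^\ell(g)+(1-\pi)\pi'\,\mathbb E_{P\otimes N}[\gamma]\\
&+\frac{\pi\pi'}2\,\mathbb E_{P\otimes P}[\gamma]+\frac{(1-\pi)(1-\pi')}2\,\mathbb E_{N\otimes N}[\gamma].
\end{aligned}
$$

Setting $\gamma=2\ell(0)$ yields their robustness result.

**Corollary 4.** *For a symmetric loss, $R^\ell_{\mathrm{Corr}}(g)=(\pi-\pi')R^\ell(g)+(1-\pi+\pi')\,\ell(0)$.*

### 3.2. BER Minimization

Let $B^\ell(g)=\frac12\big(\mathbb E_P[\ell(g)]+\mathbb E_N[\ell(-g)]\big)$, and define $B^\ell_{\mathrm{Corr}}$ in the same way from $\widetilde P$ and $\widetilde N$. Here it is enough to separate a part shared by the two corrupted distributions (see Appendix A.3).

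**Theorem 5** (Charoenphakdee et al., 2019). *With $Q=\pi'P+(1-\pi)N$,*

$$
B^\ell_{\mathrm{Corr}}(g)=(\pi-\pi')B^\ell(g)+\frac12\int\big(\ell(g)+\ell(-g)\big)\,dQ.
$$

## 4. AUC-consistency of Symmetric Losses

In this section, we state the main theorem in a quantitative form and determine exactly where it holds. From Section 3, its proof needs only Lemma 2.

**Related work:** The closest earlier argument is that of Dhanjal et al. (2015, Theorem 3.2). For the sigmoid loss on a finite set, they use symmetry and send the correctly ordered score differences to infinity. Our limit uses the same idea. Their argument identifies the limiting order and compares it with the Bayes-optimal one, but it does not treat general losses, general distributions, or arbitrary minimizing sequences.

The other ingredients also have precedents. The reduction to pairs with $\eta>\eta'$ opens the proof of Charoenphakdee et al. (2019), and we rederive it from Lemma 2. The zero-one case of the equality in (3) is classical (see Clémençon et al., 2008). Gao and Zhou (2015) compared losses pointwise to obtain a linear bound when $\eta\in\{0,1\}$. Mao et al. (2023) gave bounds for the sigmoid loss in ranking with abstention, with additional terms for the gap between pairwise and global minimization. Our contribution is to combine the reduction, the limit, and the comparison into a complete proof for the whole class of losses.

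### 4.1. Excess Risk Bound and Consistency

Define the bounded weight

$$
w(x,x')=\frac{\max(\eta-\eta',0)}{\theta(1-\theta)}.
$$

The condition $\ell'(0)<0$ makes $\ell$ non-constant, and this is all that we need from it (see Appendix A.4).

**Theorem 6.** *Let $\ell$ be symmetric, non-increasing, and non-constant. Then (2) holds for every distribution with $R^{\ell*}>-\infty$. If $\ell$ is bounded, then $\ell(0)>\inf\ell$ and, for every distribution and every $g$,*

$$
R^\ell(g)-R^{\ell*}=\mathbb E\big[w\,(\ell(f)-\inf\ell)\big]\ \ge\ \big(\ell(0)-\inf\ell\big)\big(R^{01}(g)-R^{01*}\big). \tag{3}
$$

*In particular, every such bounded loss is AUC-consistent.*

For the sigmoid and ramp losses, the excess zero-one risk is therefore at most twice the excess surrogate risk.

The constant in (3) is the best possible whenever $\ell$ is continuous at zero. Indeed, let $P$ and $N$ be point masses at distinct points $a$ and $b$, and let $g(a)-g(b)=-\varepsilon<0$. The excess zero-one risk is $1$, while the excess surrogate risk $\ell(-\varepsilon)-\inf\ell$ tends to $\ell(0)-\inf\ell$ as $\varepsilon\downarrow0$.

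By Corollary 4, corruption multiplies the excess surrogate risk by $\pi-\pi'$. Substituting this into (3) gives a guarantee for learning from corrupted labels.

**Corollary 7.** *For a bounded loss as in Theorem 6,*

$$
R^{01}(g)-R^{01*}\le\frac{R^\ell_{\mathrm{Corr}}(g)-\inf_h R^\ell_{\mathrm{Corr}}(h)}{(\pi-\pi')\big(\ell(0)-\inf\ell\big)}.
$$

### 4.2. Unbounded Losses

The only case of the original statement outside Theorem 6 is $R^{\ell*}=-\infty$. If consistency is understood in terms of an excess surrogate risk tending to zero, there is nothing to prove in this case. If (2) is understood to include divergence to $-\infty$, the statement is false (see Appendix A.5).

**Proposition 8.** *For every unbounded non-increasing symmetric loss, there are a distribution on three points and a sequence $(g_n)$ such that $R^\ell(g_n)\to R^{\ell*}=-\infty$, while $R^{01}(g_n)-R^{01*}\ge1/8$ for all $n\ge1$.*

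This includes the unhinged loss, which satisfies $\ell'(0)<0$. Hence the finiteness condition in Theorem 6 cannot be removed. A constant loss is inconsistent because every function minimizes its risk. Under the second reading, a non-increasing symmetric loss is therefore AUC-consistent if and only if it is bounded and non-constant.

### 4.3. Comparison with the Original Argument

The proof in Appendix A.10 of Charoenphakdee et al. (2019) passes through the inequality

$$
\inf_{g\notin\mathcal B}R^\ell(g)>R^{\ell*},
$$

where $\mathcal B$ is the set of Bayes-optimal functions. It infers this from the claim that each $g\notin\mathcal B$ can be improved. That claim does not separate the two infima, and they can be equal.

For example, let $x$ be uniform on $[0,1]$, let $\eta(x)=x$, and put $g_n(x)=\max(nx,1)$. Each $g_n$ is constant on $[0,1/n]$, so $g_n\notin\mathcal B$. However, $g_n(x)-g_n(x')\to\infty$ whenever $x>x'>0$. By (3) and dominated convergence, $R^\ell(g_n)\to R^{\ell*}$ for every bounded loss in Theorem 6. Our proof compares the two excess risks directly and needs no such separation.

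## 5. Conclusion

We proved the AUC-consistency theorem for symmetric losses by computing the excess risk once and applying the result to both the surrogate and the zero-one loss. The calculation removes the differentiability assumption and gives a linear bound, which carries over to corrupted labels. We also showed that the theorem does not extend to an optimal surrogate risk of $-\infty$.

## A. Proofs

### A.1. Proof of Lemma 2

Exchanging $x$ and $x'$ preserves $S$ and changes $f$ to $-f$. Hence $\int\ell(f)\,dS=\int\ell(-f)\,dS$, and each integral is half of their sum. For a symmetric loss, $\gamma=2\ell(0)$. ∎

### A.2. Proof of Theorem 3

Since $\pi(1-\pi')=(\pi-\pi')+(1-\pi)\pi'$, we have $\widetilde P\otimes\widetilde N=(\pi-\pi')\,P\otimes N+S$, where

$$
S=(1-\pi)\pi'\,(P\otimes N+N\otimes P)+\pi\pi'\,P\otimes P+(1-\pi)(1-\pi')\,N\otimes N
$$

is exchangeable. Integrate $\ell(f)$ and apply Lemma 2, noting that $\mathbb E_{N\otimes P}[\gamma]=\mathbb E_{P\otimes N}[\gamma]$. ∎

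### A.3. Proof of Theorem 5

Substitute $\widetilde P=(\pi-\pi')P+Q$ and $\widetilde N=(\pi-\pi')N+Q$ into the definition of $B^\ell_{\mathrm{Corr}}$. ∎

### A.4. Proof of Theorem 6

In the identity

$$
\eta(1-\eta')=\max(\eta-\eta',0)+\big[\min(\eta,\eta')-\eta\eta'\big],
$$

the bracket is nonnegative and unchanged when $x$ and $x'$ are exchanged. By (1) and Lemma 2, whenever $\ell(f)$ is bounded,

$$
R^\ell(g)=\mathbb E[w\,\ell(f)]+C_\ell, \tag{4}
$$

where the finite constant $C_\ell$ does not depend on $g$.

Suppose that $\ell$ is bounded. Adding a constant to $\ell$ changes no term of (3), so assume $\inf\ell=0$. Symmetry gives $0\le\ell\le2\ell(0)$, and thus $\ell(0)>0$ because $\ell$ is non-constant.

The expectation in (4) is nonnegative. Along $g=n\eta$ it tends to zero by dominated convergence, since $\ell(n(\eta-\eta'))\to0$ wherever $w>0$. Therefore $R^{\ell*}=C_\ell$, that is,

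$$
R^\ell(g)-R^{\ell*}=\mathbb E[w\,\ell(f)]. \tag{5}
$$

The loss $\ell_{01}$ is also symmetric and non-increasing with infimum zero, so (5) holds for it too. Moreover, $\ell\ge\ell(0)\,\ell_{01}$, because $\ell(z)\ge0$ for $z>0$ and $\ell(z)\ge\ell(0)$ for $z\le0$. Consequently,

$$
R^\ell(g)-R^{\ell*}=\mathbb E[w\,\ell(f)]\ \ge\ \ell(0)\,\mathbb E[w\,\ell_{01}(f)]=\ell(0)\big(R^{01}(g)-R^{01*}\big).
$$

This proves (3), and hence (2).

If $\ell$ is unbounded, then $\ell(n(\eta-\eta'))$ is bounded for each $n$ and decreases to $-\infty$ wherever $w>0$. By (4) and monotone convergence, $R^{\ell*}>-\infty$ forces $w=0$ almost surely. Then (5) for $\ell_{01}$ shows that every $g$ is optimal, so (2) holds. ∎

### A.5. Proof of Proposition 8

Take distinct points $a,b,c$. Let $P$ be uniform on $\{a,b\}$, let $N$ be uniform on $\{b,c\}$, and let $\theta=1/2$. Under $P\otimes N$, the pairs $(a,b)$, $(a,c)$, $(b,b)$, and $(b,c)$ each have probability $1/4$.

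Set $g_n(a)=n$ and $g_n=0$ elsewhere. An unbounded non-increasing symmetric loss satisfies $\ell(n)\to-\infty$, so

$$
R^\ell(g_n)=\frac{\ell(n)+\ell(0)}2\to-\infty,\qquad R^{01}(g_n)=\frac14.
$$

Any $g$ with $g(a)>g(b)>g(c)$ has $R^{01}(g)=1/8$. Hence $R^{01}(g_n)-R^{01*}\ge1/8$ for all $n\ge1$. ∎
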